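\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}^{K-1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Pred}{\operatorname{Pred}}

\title{One Ball, Measured Twice:\\A Short Proof That JEPAs Learn the Data Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Balestriero, Ballas, Rabbat and LeCun found that the Jacobian of an optimally trained Joint Embedding Predictive Architecture (JEPA) gives the density of its data. Their argument takes a high-dimensional limit and then integrates over level sets with the coarea formula. We give a proof that uses neither step. It computes in two ways the probability that an embedding falls in a small ball: the target distribution gives one answer, and the volume of an ellipsoid gives the other. Beyond basic measure theory we quote only Lebesgue's differentiation theorem, and we use no nonlinear change of variables. The proof covers arbitrary densities, arbitrary predictors and all almost everywhere differentiable encoders, and it identifies the constant of proportionality. The original derivation treats the embeddings as uniform on the sphere, and each level set as the views of a single generator. We make these two conventions explicit, show that the formula is false if either is dropped, and obtain correction factors from the same computation.
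\end{abstract}

\section{Introduction}

A JEPA \cite{lecun} trains an encoder $f$ so that the embedding of one view of a sample predicts that of another, while the embeddings as a whole follow a spread-out target distribution. Balestriero et al.\ \cite[Theorem 1]{source} showed that this turns $f$ into a density estimator. If a view consists of a generator $\mu$ and a random transformation $T$, their theorem says that at optimality
\begin{equation}
p_\mu(a)\;\propto\;\E_{p_T}\!\left[\frac{1}{\vol J_f(a,T)}\right]^{-1},
\qquad
\vol A\triangleq\prod_{k=1}^{\rank A}\sigma_k(A),
\label{eq:source}
\end{equation}
where $J_f$ is the Jacobian matrix and $\sigma_1\ge\sigma_2\ge\dots$ are singular values. The quantity $\log\vol J_f$, which they call JEPA-SCORE, has since been used to guide diffusion models \cite{park} and to study how networks rank images \cite{lu}. Its failures on trained models are examined in \cite{celik}.

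The only proof of \cref{eq:source} that we know is the original one. It first replaces a Gaussian target by the uniform law on a sphere, through a limit in the dimension. It then writes the embedding density as an integral against Hausdorff measure on a level set, by quoting the coarea formula \cite{federer}. Finally it uses the prediction loss to read that integral as an average over $T$. The later discussions in \cite{lu,celik} also start from a quoted change of variables or coarea formula. This suggests a question.
\begin{center}
{\em Does one have to integrate over level sets to see the data density?}
\end{center}
One does not. Once the prediction loss vanishes, the encoder ignores $T$, and nothing is left to integrate. It remains to ask which generators are embedded within $\eps$ of a given one. Locally they fill an ellipsoid with semi-axes $\eps/\sigma_k$, whose probability is proportional to $p_\mu/\prod_k\sigma_k$. But all caps of radius $\eps$ on the sphere are equally likely. {\bf So $p_\mu/\prod_k\sigma_k$ is constant, which is the theorem.} The rigorous version takes about a page (\cref{app:proofs}), with the coarea formula removed and no other Jacobian formula quoted in its place.

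Several ingredients have earlier sources. That zero loss forces invariance is argued in \cite{source}, and before that, without a predictor, by von K\"ugelgen et al.\ \cite{kugelgen}. Reading a density from the mass of a small ball is the idea behind nearest-neighbor estimators \cite{loftsgaarden}. Our \cref{lem:ball} is a pointwise form of the classical area formula \cite{federer}, so we claim no novelty for its statement. Its posterior weight appears in surjective flows \cite{nielsen}. The Gaussian correction below is the usual normalizing-flow term, recalled for JEPAs in \cite{lu,celik}, and both \cite{source} and \cite{celik} note that the target constrains only an integral over each level set.

The closest argument we know is Rudin's proof of the change of variables formula by differentiation of measures \cite[Chapter 7]{rudin}. It measures the \emph{image} of a ball, and needs Brouwer's fixed point theorem to show that this image is large enough. Other proofs cut the domain into pieces on which the map is almost linear \cite{evans,gouezel}. We measure the \emph{preimage} of a ball, for which the definition of the derivative is enough.

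\section{The JEPA Density From the Mass of a Small Ball}

We record what we need about small balls in \cref{sec:prelim}, state the one lemma in \cref{sec:ball}, and apply it to JEPAs in \cref{sec:jepa}.

\subsection{Preliminaries: The Target Fixes the Mass of Small Balls}
\label{sec:prelim}

Let $B(z,\eps)$ denote a closed Euclidean ball, $|E|$ the Lebesgue measure of $E\subset\R^d$, and $\omega_d$ the volume of the unit ball of $\R^d$. The target distribution $\nu$ on $\R^K$ will enter only through
\begin{equation}
q(z)\triangleq\lim_{\eps\to0}\frac{\nu(B(z,\eps))}{\omega_d\,\eps^d}.
\label{eq:q}
\end{equation}
Two targets are of interest. The \emph{spherical target} is the uniform law on $\Sph$, $K\ge2$, and has dimension $n=K-1$. The \emph{Gaussian target} is $\mathcal N(0,I/K)$ and has dimension $n=K$. When $d=n$, the function $q$ is the usual density: the constant $1/\operatorname{area}(\Sph)$ on the sphere, and $(K/2\pi)^{K/2}e^{-K\|z\|^2/2}$ for the Gaussian.

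We quote one textbook fact, which involves no maps or Jacobians.

\medskip\noindent
{\bf Lebesgue's differentiation theorem} \cite[Section 1.7]{evans}. {\em Let $\lambda$ be a locally finite Borel measure on $\R^N$ and let $\varphi$ be locally $\lambda$-integrable. Then $\lambda$-almost every $x$ is a Lebesgue point of $\varphi$, meaning that the $\lambda$-average of $|\varphi-\varphi(x)|$ over $B(x,\eps)$ tends to $0$ with $\eps$.}

\subsection{Measuring One Ball Twice Gives the Density}
\label{sec:ball}

Let $\mu\in\R^d$ be a random vector with density $p_\mu$, and let $g:\R^d\to\R^K$ be a Borel map. Write $\kappa(z,\cdot)$ for the conditional law of $\mu$ given $g(\mu)=z$, and set
\[
w(a)\triangleq\kappa\bigl(g(a),\{a\}\bigr).
\]
This is the posterior probability of $a$ given its own embedding. It equals $1$ almost surely when the embedding determines $\mu$.

\begin{lemma}
\label{lem:ball}
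Suppose that $g$ is almost surely differentiable at $\mu$, that $g(\mu)\sim\nu$, and that the limit in \cref{eq:q} exists and is finite $\nu$-almost everywhere. Then for $p_\mu$-almost every $a$, the matrix $J_g(a)$ has rank $d$ and
\[
p_\mu(a)=w(a)\,q(g(a))\,\vol J_g(a).
\]
(Proof in \cref{proof:ball}.)
\end{lemma}

The lemma assumes no continuity of $p_\mu$ or $J_g$ and no injectivity. The rank of $J_g$ is part of the conclusion.

\subsection{The Density Learned by an Optimal JEPA}
\label{sec:jepa}

The theorem of \cite{source} is stated informally, so we first spell out the setting of its proof.

\medskip\noindent
{\bf Data assumption.}~A view is a pair $X=(\mu,T)\in\R^d\times\R^m$ with density $p_\mu\otimes p_T$, as in \cite[Eq.~(3)]{source}. A second view $(\mu,T')$ uses an independent copy of $T$. The encoder $f:\R^{d+m}\to\R^K$ is Borel and almost surely differentiable at $X$, as it must be for \cref{eq:source} to make sense. This includes ReLU networks. The predictor $\Pred$ is any Borel map.

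\medskip\noindent
{\bf Optimality.}~As in \cite[Appendices A.2 and A.3]{source}, $f$ is \emph{optimal} if both terms of the objective take their ideal values:
\begin{equation}
\E\Bigl[\operatorname{dist}\bigl(\Pred(f(\mu,T')),\,f(\mu,T)\bigr)\Bigr]=0
\qquad\text{and}\qquad
f(X)\sim\nu.
\label{eq:optimal}
\end{equation}
Here $\operatorname{dist}\ge0$ vanishes exactly on equal arguments.

\medskip\noindent
{\bf The two conventions of the original proof.}~The derivation in \cite{source} works under the following conventions, although the statement there does not repeat them.
\begin{itemize}
\item[(S)] \emph{The target is spherical.} The Gaussian is replaced by the uniform law at the start of their Appendix A.2.
\item[(L)] \emph{A level set of $f$ consists of the views of one generator.} This is the identification made after their Eq.~(2), and it is how their level-set integral becomes an average over $T$ at fixed $\mu$. We use it in the following form: $\mu$ is almost surely a Borel function of $f(X)$, and the dimension $d+m-n$ of the level sets equals $m$, that is, $d=n$.
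\end{itemize}
If either convention is dropped, \cref{eq:source} is false for every $K\ge2$ (\cref{app:examples}). The first part of the next result is the theorem of \cite{source}, with its constant. The second part comes at no extra cost.

\begin{theorem}
\label{thm:jepa}
Let $f$ be optimal. Under {\rm(S)} and {\rm(L)}, for $p_\mu$-almost every $a$,
\begin{equation}
p_\mu(a)=\frac{1}{\operatorname{area}(\Sph)}\;
\E_{p_T}\!\left[\frac{1}{\prod_{k=1}^{\rank J_f(a,T)}\sigma_k(J_f(a,T))}\right]^{-1}.
\label{eq:main}
\end{equation}
More generally, take either target and assume only that $d=n$. Then $f(X)=g(\mu)$ almost surely for a Borel map $g$, and for $p_\mu$-almost every $a$,
\begin{equation}
p_\mu(a)=w(a)\,q(g(a))\;\E_{p_T}\!\left[\frac{1}{\vol J_f(a,T)}\right]^{-1}.
\label{eq:general}
\end{equation}
(Proof in \cref{proof:jepa}.)
\end{theorem}

The proof shows that the quantity inside the expectation is almost surely constant in $T$. Under (S) and (L), JEPA-SCORE computed from a single view is therefore exact: $\log\vol J_f(X)=\log p_\mu(\mu)+\log\operatorname{area}(\Sph)$ almost surely. Jacobians taken in pixel coordinates are treated in \cref{app:coordinates}.

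\medskip\noindent
{\bf Conclusion.}~The prediction term removes the transformation, the anti-collapse term fixes the mass of a small ball, and the singular values give the axes of its preimage. These three facts prove the JEPA density formula. Like the original, the result concerns exact optima and points drawn from the data distribution. It makes no claim about approximate optima or out-of-distribution inputs.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proof of \texorpdfstring{\cref{lem:ball}}{Lemma 1}}
\label{proof:ball}

\begin{proof}
Let $C$ range over the countably many open balls of $\R^d$ with rational center and radius. Fix a point $a$, with $z=g(a)$, such that:
\begin{itemize}
\item $p_\mu(a)>0$, $a$ is a Lebesgue point of $p_\mu$, and $A=J_g(a)$ exists;
\item $q(z)$ is finite, and $z$ is a Lebesgue point of every $\kappa(\cdot,C)$ with respect to $\nu$.
\end{itemize}
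Since $g(\mu)\sim\nu$, this holds for $p_\mu$-almost every $a$. For $C\ni a$ we compute in two ways
\[
P_\eps\triangleq\eps^{-d}\,\Pr\bigl(\mu\in C,\ \|g(\mu)-z\|\le\eps\bigr).
\]

\emph{From the embeddings.} Conditioning on $g(\mu)$ gives, as $\eps\to0$,
\begin{equation}
P_\eps=\eps^{-d}\int_{B(z,\eps)}\kappa(y,C)\,\nu(\mathrm dy)\;\longrightarrow\;\omega_d\,q(z)\,\kappa(z,C).
\label{eq:first}
\end{equation}

\emph{From the data.} Writing $\mu=a+\eps u$ gives
\[
P_\eps=\int_{E_\eps}p_\mu(a+\eps u)\,\mathrm du,
\qquad
E_\eps\triangleq\bigl\{u:\ a+\eps u\in C,\ \|g(a+\eps u)-z\|\le\eps\bigr\}.
\]
By the definition of $A$, the indicator of $E_\eps$ tends to that of $E\triangleq\{u:\|Au\|\le1\}$ outside the null set $\{\|Au\|=1\}$. Since $a$ is a Lebesgue point, $p_\mu(a+\eps\,\cdot)\to p_\mu(a)$ in $L^1(B(0,R))$ for every $R$. By bounded convergence,
\begin{equation}
\int_{E_\eps\cap B(0,R)}p_\mu(a+\eps u)\,\mathrm du\;\longrightarrow\;p_\mu(a)\,|E\cap B(0,R)|.
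\label{eq:second}
\end{equation}

\emph{Comparison.} The integral in \cref{eq:second} is at most $P_\eps$, so letting $R\to\infty$ gives $p_\mu(a)|E|\le\omega_d\,q(z)<\infty$. Hence $A$ has rank $d$, as otherwise $E$ would contain a tube around a line. So $E$ is an ellipsoid with semi-axes $1/\sigma_k(A)$, and $|E|=\omega_d/\vol A$.

Now take $R=2/\sigma_d(A)$. If $C$ is small enough, differentiability at $a$ gives $\|g(b)-z\|\ge\|b-a\|/R$ for all $b\in C$. Then $E$ and every $E_\eps$ lie in $B(0,R)$, so \cref{eq:first,eq:second} are limits of the same quantity:
\[
\frac{p_\mu(a)}{\vol A}=q(z)\,\kappa(z,C).
\]
As $C$ shrinks to $a$, the last factor tends to $\kappa(z,\{a\})=w(a)$.
\end{proof}

\subsection{Proof of \texorpdfstring{\cref{thm:jepa}}{Theorem 1}}
\label{proof:jepa}

\begin{proof}
Let $T''$ be a third independent copy of $T$. Almost surely $f$ is differentiable at $(\mu,T'')$ and, by \cref{eq:optimal},
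\[
f(\mu,T)=\Pred(f(\mu,T'))=f(\mu,T'').
\]
By Fubini's theorem, both facts remain almost surely true with $T''$ frozen at a suitable value $t_0$. Put $g=f(\cdot,t_0)$. Then $g$ is almost surely differentiable at $\mu$, and $g(\mu)=f(X)\sim\nu$.

The map $h(a,t)=f(a,t)-g(a)$ vanishes at $X$ almost surely. Since $X$ has a density, it is almost surely a Lebesgue point of the indicator of $\{h=0\}$. This forces $J_h(X)=0$. Otherwise $h(X+v)\ne0$ for all small $v$ in the open cone $\{\|J_h(X)v\|>\frac12\|J_h(X)\|_{\rm op}\|v\|\}$, which fills a fixed positive fraction of every ball around $0$. Therefore
\begin{equation}
J_f(\mu,T)=\bigl[\,J_g(\mu)\ \ 0\,\bigr]\qquad\text{almost surely}.
\label{eq:block}
\end{equation}
Zero columns do not change the nonzero singular values, so $\E_{p_T}[1/\vol J_f(a,T)]^{-1}=\vol J_g(a)$ for $p_\mu$-almost every $a$. \Cref{lem:ball} now gives \cref{eq:general}. Under (S) we have $q=1/\operatorname{area}(\Sph)$, and under (L) we have $w=1$, which gives \cref{eq:main}.
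\end{proof}

\section{Additional Details}

Nothing in this appendix is used in the proofs above.

\subsection{Both Conventions Are Needed}
\label{app:examples}

In these examples $\Pred$ is the identity and $p_T$ is arbitrary.

\medskip\noindent
{\bf Without (S).}~Let $\mu\sim\mathcal N(0,I/K)$ and $f(a,t)=a$. This encoder is optimal for the Gaussian target and satisfies (L). Yet $\vol J_f=1$ and $p_\mu$ is not constant, so \cref{eq:source} fails. For any optimal encoder with Gaussian target that satisfies (L), \cref{eq:general,eq:block} give
\[
\log p_\mu(\mu)=\log\vol J_f(X)-\tfrac K2\|f(X)\|^2+\tfrac K2\log\tfrac{K}{2\pi}
\qquad\text{almost surely}.
\]
Since $K\|f(X)\|^2\sim\chi^2_K$, the radial term has variance $K/2$. Divided by $K$, it has variance $1/(2K)$. Thus the large-$K$ form of \cref{eq:source} holds for the log-density per dimension, but not for the density itself.

\medskip\noindent
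{\bf Without (L).}~Let $s$ be a diffeomorphism from the open unit ball $U\subset\R^{K-1}$ onto the sphere minus a point. Let $p_0$ be the density of $s^{-1}(Z)$, with $Z$ uniform on $\Sph$, and fix a vector $e$ of norm $3$. Put $f(a,t)=f(a+e,t)=s(a)$ for $a\in U$, and let $f$ be constant elsewhere. This one encoder is optimal for every density
\[
p_\mu=\theta\,p_0+(1-\theta)\,p_0(\cdot-e),\qquad 0<\theta<1.
\]
Its Jacobians at $a$ and $a+e$ agree, so \cref{eq:source} fails whenever $\theta\ne\frac12$. In fact no formula that depends only on $f$ and $p_T$ can recover $\theta$. In \cref{eq:general}, the weight $w$ equals $\theta$ on $U$ and $1-\theta$ on $U+e$.

\medskip\noindent
{\bf Other dimensions.}~Appending to $\mu$ independent coordinates that $f$ ignores extends the last counterexample to every $d>n$. For $d<n$ no optimal encoder exists: the limit in \cref{eq:q} is then $0$, and \cref{lem:ball} would give $p_\mu(\mu)=0$ almost surely. Finally, by Brouwer's invariance of domain, a nonempty open subset of $\R^d$ admits no continuous injection into an $n$-manifold when $d>n$. So $d=n$ is automatic for an optimal encoder whose map $g$ sends an open set of generators continuously and injectively into the support of the target.

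\subsection{Other Coordinates for the Views}
\label{app:coordinates}

Assume (S) and (L). Suppose that views are rendered in pixel space as $\Phi(\mu,T)$, where $\Phi$ is a $C^1$ diffeomorphism onto an open subset of $\R^{d+m}$, and that the network $F$ acts on pixels, so that $f=F\circ\Phi$. Let $M$ consist of the first $d$ rows of $J_\Phi^{-1}$. By \cref{eq:block} and the chain rule, $J_F=J_gM$ almost surely. Both factors have rank $d$, so
\[
(\vol J_F)^2=\det\bigl(J_g^\top J_g\,MM^\top\bigr)=(\vol J_g)^2(\vol M)^2.
\]
Put $\rho(a)=\E_{p_T}[1/\vol M(a,T)]$, which does not depend on the encoder, and suppose it is finite. \Cref{thm:jepa} becomes
\[
\frac{p_\mu(a)}{\rho(a)}=\frac{1}{\operatorname{area}(\Sph)}\;\E_{p_T}\!\left[\frac{1}{\vol J_F(\Phi(a,T))}\right]^{-1}.
\]
The same formula thus holds for pixel Jacobians, which may vary with $T$, when the generator density is taken with respect to $\rho(a)\,\mathrm da$.

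The computation in \cite{source} takes the density of a view to be $p_\mu(a)p_T(t)$ and the surface measure on a level set to be $\mathrm dt$. In pixel coordinates these say that $|\det J_\Phi|=1$ and $\vol\partial_t\Phi=1$. The Schur complement formula for $J_\Phi^\top J_\Phi$ gives $\vol M=\vol\partial_t\Phi/|\det J_\Phi|$. In that case $\rho=1$, and we recover \cref{eq:source} unchanged.

\end{document}
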